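\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\title[Cuts in strong $k$-proportional divisions]{How many cuts does a strong $k$-proportional division need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ch\`eze's $k$-proportionality is a scale going from envy-freeness ($k=2$) to proportionality ($k=n$). At every level, $n-1$ cuts are enough to divide a cake among $n$ players. The strong version, in which all inequalities are strict, can be achieved exactly when no $k$ players have the same measure. We ask how many cuts it then needs.\\
For absolutely continuous measures on a cake or a pie, we prove that the answer in the worst case is $\frac12(n-k)^2+\Theta(n)$, uniformly in $k$. For strong envy-free division it lies between $\binom n2$ and $\binom n2+3n-1$. A linear number of cuts can be guaranteed exactly when $n-k=O(\sqrt n)$.\\
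When the densities are positive almost everywhere, we prove moreover that the worst-case number of cuts beyond the first $n-1$ is $\Theta\big((n-k+1)^2\big)$, with absolute constants.

\smallskip
\noindent\textsc{Keywords:} fair division, cake cutting, number of cuts, strong envy-freeness.
\end{abstract}

\maketitle

\section*{Introduction}

A good $X$ has to be divided among $n$ players. It is either a cake, $X=[0,1]$, or a pie, obtained from $[0,1]$ by identifying $0$ with $1$. The tastes of player $i$ are described by a probability measure $\mu_i$ which has a density $f_i$ with respect to the Lebesgue measure $\lambda$. In a division $X=X_1\sqcup\ldots\sqcup X_n$, player $i$ receives the share $X_i$. The division \emph{uses at most $c$ cuts} if we can remove $c$ points from $X$ so that each remaining interval lies in a single share. Finite sets have no value, and we do not say who receives them.

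We study the following notions, due to Ch\`eze \cite{Cheze}.

\begin{Def}
Let $2\le k\le n$. A division is \emph{$k$-proportional} if
$$\mu_i(X_i)\ge\frac1k\sum_{j\in J}\mu_i(X_j)$$
for every set $J$ of $k$ players and every $i\in J$. It is \emph{strong $k$-proportional} if all these inequalities are strict.
\end{Def}

The two ends of the scale are classical.
\begin{itemize}
\item For $k=n$, the strong condition is $\mu_i(X_i)>1/n$ for all $i$. The division is \emph{strong proportional}.
\item For $k=2$, it is $\mu_i(X_i)>\mu_i(X_j)$ for all $i\neq j$. The division is \emph{strong envy-free}. Each player has a unique favourite share and these are all different, so the players can serve themselves in any order.
\end{itemize}

We call the measures \emph{$k$-admissible} if no $k$ players have the same measure. By \cite[Theorem 9]{Cheze}, this condition is necessary and sufficient for a strong $k$-proportional division into measurable shares to exist.

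A cake always has an envy-free division with $n-1$ cuts \cite{Stromquist,Woodall}, and such a division is $k$-proportional for every $k$. To make it strong we only have to break ties, so one may expect a few more cuts to suffice. Our question is: \emph{how many cuts do the strict inequalities cost, at each level of the scale?}

Throughout the article we set
$$r=n-k+1.$$
In Section~\ref{sec:lower} we give pairwise different measures, with positive densities, for which at least $n-1+\max\{1,\binom r2\}$ cuts are necessary. In Section~\ref{sec:upper} we prove that $\binom{r+1}2+3n-1$ cuts suffice for all $k$-admissible measures. Hence the worst case is $\frac12(n-k)^2+\Theta(n)$. In particular, breaking the ties of an envy-free division can raise the number of cuts from $n-1$ to about $n^2/2$.

When $k$ is close to $n$, these bounds do not tell us whether every player needs an additional cut. In Section~\ref{sec:near} we prove that $n-1+4r(r+1)$ cuts of the cake suffice for $k$-admissible measures whose densities are positive almost everywhere. For such measures the worst-case cost of strictness is therefore of order $r^2$, whatever the number of players.\\

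\textbf{Related results}:\\
The existence of strong proportional divisions is due to Dubins and Spanier \cite{DS}, and Woodall \cite{Woodall86} gave an algorithm. The strong envy-free case is due to Barbanel \cite[Theorem 5.5]{Barbanel}. Ch\`eze's proof for general $k$ uses Barbanel's perturbation of an exact division, in which $\mu_i(X_j)=1/n$ for all $i,j$. It does not count cuts, and an exact division alone needs $n(n-1)$ cuts in the worst case \cite{Alon}. Our constructions do not use exact divisions, and they give another proof of the existence statement.

The closest work on cuts is by Jank\'o, Jo\'o, Segal-Halevi and Yuen \cite{JJSY}. They show that a connected strong proportional division may fail to exist, and they characterize the measures for which it exists. Proposition~\ref{prop:flat} below extends the sufficiency part of their Theorem 3.2 to other values of $k$. We know of no earlier study of the number of cuts in strong divisions for $k<n$, even for $k=2$.

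Cuts have been counted for other requirements. For unequal entitlements, Segal-Halevi \cite{SH} gave the lower bound $2n-2$, and Crew, Narayanan and Spirkl \cite{CNS} gave the upper bound $3n-4$. For shares of equal length, Kawase, Roy and Sanpui \cite{KRS} obtain exactly $2n-2$ cuts for proportionality and $O(n^{1.525})$ for envy-freeness.

Some of our tools are familiar. Securing an advantage on one part of the cake before dividing the rest is an idea used in envy-free protocols, see \cite{BT}. We let a small piece of cake play the role of money, in the spirit of the perturbation arguments of Alkan, Demange and Gale \cite{ADG}. The way in which low dimension limits the number of simultaneous ties in Section~\ref{sec:near} was suggested by Ostrand's covering theorem \cite{Ostrand}.

\section{First properties}

Let $V=(V_{ij})$ be a real matrix whose rows and columns are indexed by a set $G$ of players. For $J\subset G$ with $|J|=k$ and for $i\in J$, we define the \emph{slack}
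$$s_{i,J}(V)=\sum_{j\in J}(V_{ii}-V_{ij}).$$
We say that $V$ is \emph{$k$-strong} if all its slacks are positive. This holds vacuously if $|G|<k$. A division is strong $k$-proportional exactly when its sharing matrix $\big(\mu_i(X_j)\big)$ is $k$-strong.

\begin{Lem}\label{lem:basic}
\begin{enumerate}
\item A strong $k$-proportional division is strong proportional.
\item Suppose that all slacks of $V$ are non-negative, and that $s_{i,J}(V')>0$ whenever $s_{i,J}(V)=0$. Then $V+\varepsilon V'$ is $k$-strong for all small $\varepsilon>0$.
\end{enumerate}
\end{Lem}

\begin{proof}
For (1), sum the slacks of player $i$ over all $J\ni i$. Each $j\ne i$ occurs equally often, so $\sum_j\big(\mu_i(X_i)-\mu_i(X_j)\big)>0$. Statement (2) holds because the slacks are finitely many linear functions of the matrix.
\end{proof}

We use the existence of connected envy-free divisions in the following form, see \cite{Stromquist,Woodall,Su}. Set
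$$\Delta=\{x\ :\ 0=x_0\le x_1\le\cdots\le x_n=1\}.$$

\begin{Thm}[Stromquist, Woodall]\label{thm:SW}
Let $U_{ij}:\Delta\to\mathbb R$ be continuous functions, $1\le i,j\le n$. Suppose that $U_{ij}(x)<\max_{j'}U_{ij'}(x)$ whenever $x_{j-1}=x_j$. Then there are $x\in\Delta$ and a permutation $\sigma$ such that $U_{i\sigma(i)}(x)\ge U_{ij}(x)$ for all $i,j$.
\end{Thm}

A \emph{system of crumbs} is a family $C_1,\ldots,C_n$ of disjoint, possibly empty, finite unions of intervals. We always write $Z$ for their union. The \emph{endpoints} of the system are the distinct endpoints of these intervals.

\begin{Lem}\label{lem:complete}
Suppose that a system of crumbs has $c$ endpoints, that $\big(\mu_i(C_j)\big)$ is $k$-strong, and that $\mu_i(Z)<1$ for all $i$. Then $X$ has a strong $k$-proportional division with at most $c+n-1$ cuts.
\end{Lem}

\begin{proof}
If $X$ is a pie, we place the origin at one of the endpoints. Apply Theorem~\ref{thm:SW} to $U_{ij}(x)=\mu_i([x_{j-1},x_j]\setminus Z)$, and give player $i$ the share
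$$C_i\cup\big([x_{\sigma(i)-1},x_{\sigma(i)}]\setminus Z\big).$$
The sharing matrix is the sum of a $k$-strong matrix and of a matrix with non-negative slacks.
\end{proof}

Finally, let $L$ be the set of points of $(0,1)$ which are Lebesgue points of all the densities. It has full measure. At $z\in L$, the function $t\mapsto\mu_i([0,t])$ has derivative $f_i(z)$.

\section{Strong $k$-proportionality and necessary cuts}\label{sec:lower}

Suppose that the players agree, except that each one dislikes a small spot of the cake. Player $i$ can strictly prefer his or her own share to a longer one only if the longer share contains part of the $i$-th spot. So the spots must be split among many shares.

\begin{Thm}\label{thm:lower}
On the cake and on the pie, there are $n$ pairwise different measures, with positive piecewise constant densities, such that for each $k$ every strong $k$-proportional division uses at least
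$$n-1+\max\Big\{1,\binom r2\Big\}$$
cuts. In particular, every strong envy-free division uses at least $\binom n2$ cuts.
\end{Thm}

\begin{proof}
Let $R_i=\big(\frac{i-1}{n^2},\frac i{n^2}\big)$ and
$$\nu_i(A)=\lambda(A)-\tfrac12\lambda(A\cap R_i),\qquad \mu_i=\frac{\nu_i}{1-1/(2n^2)}.$$
Consider a strong $k$-proportional division. We use the fact that an open interval which meets $s$ shares in positive length contains at least $s-1$ cuts.

We have $\mu_i([0,1/n])<1/n<\mu_i(X_i)$ by Lemma~\ref{lem:basic}. Thus every share meets $(1/n,1)$ in positive length, and this interval contains at least $n-1$ cuts.

The interval $(0,1/n)$ contains at least one cut. Otherwise all players agree on the value of each share, and these $n$ values cannot all exceed $1/n$.

Now renumber the players, together with their spots, so that $\lambda(X_1)\le\cdots\le\lambda(X_n)$. Fix $i\le r$. If $j>i$ and $\lambda(X_j\cap R_i)=0$, then
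$$\nu_i(X_j)=\lambda(X_j)\ge\lambda(X_i)\ge\nu_i(X_i).$$
There are at most $k-2$ such indices $j$, because $k-1$ of them would form with $i$ a set whose slack is not positive. Hence at least $(n-i)-(k-2)=r+1-i$ shares meet $R_i$ in positive length, and $R_i$ contains at least $r-i$ cuts. The spots are disjoint, so $(0,1/n)$ contains at least $\sum_{i=1}^r(r-i)=\binom r2$ cuts.

For $k=2$ we have $n-1+\binom{n-1}2=\binom n2$.
\end{proof}

\begin{Rem}
These measures are linearly independent. So they admit a \emph{super envy-free} division, one with $\mu_i(X_j)<1/n$ for all $i\ne j$, see \cite{Barbanel96}. In such a division $X_j$ meets $R_i$ in positive length for all $j\neq i$, since otherwise $\mu_i(X_j)\ge\mu_j(X_j)>1/n$. This takes at least $n(n-2)+n-1$ cuts, about twice the upper bound for strong envy-freeness that we prove next.
\end{Rem}

\section{Strong $k$-proportionality and sufficient cuts}\label{sec:upper}

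The previous example is the worst one, up to a linear term. In this section the densities may vanish.

\begin{Thm}\label{thm:upper}
If the measures are $k$-admissible, then the cake or the pie has a strong $k$-proportional division with at most
$$\binom{r+1}2+3n-1$$
cuts.
\end{Thm}

\noindent\textbf{Example:} For $100$ players with pairwise different measures, an envy-free division of the cake needs $99$ cuts. The worst case for a strong envy-free division lies between $4950$ and $5249$ cuts.\\

By Lemma~\ref{lem:complete} it is enough to distribute crumbs, and we first do so with infinitesimal ones.

\begin{Def}
A \emph{plan} $w$ for a set $G$ of players is a family of finitely supported functions $w_j:L\to[0,\infty)$, $j\in G$. We say that player $j$ receives $w_j(z)$ \emph{units at $z$}. A pair $(j,z)$ with $w_j(z)>0$ is an \emph{entry}, and $z$ is then a \emph{site}. The matrix of the plan is
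$$V_{ij}(w)=\sum_zw_j(z)f_i(z),\qquad i,j\in G.$$
The slacks of a plan are those of its matrix, and the plan is $k$-strong if its matrix is.
\end{Def}

Set $\rho(m)=\max(0,m-k+1)$ and $B(m)=\binom{\rho(m)+1}2$. In the next lemma, the units at $z_0$ serve as money.

\begin{Lem}\label{lem:plan}
Let $G$ be a set of $m$ players, no $k$ of whom have the same measure. Let $z_0\in L$ satisfy $f_i(z_0)>0$ for all $i\in G$. Then $G$ has a $k$-strong plan which, outside $z_0$, has at most $\rho(m)$ sites and at most $B(m)$ entries.
\end{Lem}

\begin{proof}
We use induction on $m$. If $m<k$ we take the zero plan. Suppose that $m\ge k$ and write $\rho=\rho(m)$, so that $1\le\rho<m$.

There is $z\in L$ at which the ratios $q_i=f_i(z)/f_i(z_0)$, $i\in G$, are not all equal. Otherwise the densities of the players of $G$ would be proportional almost everywhere, and their measures would be equal. Number the players of $G$ so that $q_1\ge\cdots\ge q_m$. For player $i$, one unit at $z$ is worth $q_i$ units at $z_0$.\\

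\emph{First case: $q_\rho>q_m$.} Let $w$ give one unit at $z$ to each of the players $1,\ldots,\rho$, and $q_\rho$ units at $z_0$ to each of the other $k-1$ players. Then $V_{ii}(w)\ge V_{ij}(w)$ for all $i,j$, and $V_{mm}(w)>V_{mj}(w)$ for $j\le\rho$. Every set of $k$ players meets $\{1,\ldots,\rho\}$. Hence all slacks of $w$ are non-negative, and those of player $m$ are positive.

Take the plan given by induction for $G\setminus\{m\}$ and give each of its players one more unit at $z_0$. This changes no slack. Extend it to a plan $w'$ for $G$ by giving nothing to player $m$. We claim that $s_{i,J}(w')>0$ for all $i\ne m$ and all $J\ni i$.
\begin{itemize}
\item If $m\notin J$, this is the induction hypothesis.
\item If $m\in J$ and $m>k$, replace $m$ in $J$ by a player $j\in G\setminus J$. Since $V_{ij}(w')>0=V_{im}(w')$, this lowers the slack, and the new slack is positive.
\item If $m=k$, we started from the zero plan, and $s_{i,G}(w')=f_i(z_0)>0$.
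\end{itemize}
By Lemma~\ref{lem:basic}, $w+\varepsilon w'$ is $k$-strong for small $\varepsilon>0$. Outside $z_0$, it has at most $1+\rho(m-1)=\rho$ sites and at most $\rho+B(m-1)=B(m)$ entries.\\

\emph{Second case: $q_\rho=q_m$.} Let $H=\{1,\ldots,a\}$ be the set of players with $q_i>q_m$. Then $1\le a<\rho$. Choose $q$ with $q_m<q<q_a$. Let $w$ give one unit at $z$ to each player of $H$, and $q$ units at $z_0$ to each player of $G\setminus H$. The slack $s_{i,J}(w)$ is positive if $J$ meets both groups, and it is zero otherwise.

Let $w'$ consist of the plans given by induction for $H$ and for $G\setminus H$. By Lemma~\ref{lem:basic}, $w+\varepsilon w'$ is $k$-strong for small $\varepsilon>0$. We have $\rho(a)\le a-1$ and $\rho(m-a)=\rho-a$. So, outside $z_0$, there are at most $1+(a-1)+(\rho-a)=\rho$ sites. The number of entries there is at most
\begin{align*}
a+\binom a2+\binom{\rho+1-a}2&\le a(\rho+1-a)+\binom a2+\binom{\rho+1-a}2\\
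&=\binom{\rho+1}2.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
There may be no point at which all densities are positive, so we first form groups. Choose $z_1\in L$ at which some density is positive, and let $G_1=\{i:f_i(z_1)>0\}$. If players remain, choose $z_2\in L$ at which the density of one of them is positive, and let $G_2$ be the set of remaining players with $f_i(z_2)>0$. Continuing in this way, we get a partition $G_1,\ldots,G_t$ of the players. For $i\in G_s$ we have $f_i(z_s)>0$, and $f_i(z_{s'})=0$ when $s'<s$.

Let $w$ give $\delta^s$ units at $z_s$ to each player of $G_s$. For small $\delta>0$ we have $V_{ii}(w)>V_{ij}(w)$ whenever $i$ and $j$ are in different groups, with equality when they are in the same group. Let $w'$ consist of the plans of Lemma~\ref{lem:plan} for the groups $G_s$, with $z_s$ in the role of $z_0$. By Lemma~\ref{lem:basic}, $w^*=w+\varepsilon w'$ is $k$-strong for some $\varepsilon>0$.

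Write $m_s=|G_s|$. We have $\sum_s\rho(m_s)\le r$, and hence $\sum_sB(m_s)\le\binom{r+1}2$. Thus $w^*$ has at most $n+\binom{r+1}2$ entries. It has at most $\sum_s(1+\rho(m_s))\le n$ sites.

Starting at each site $z$, place side by side one interval of length $\tau w_j^*(z)$ for each entry $(j,z)$. Let $C_j$ be the union of the intervals of player $j$. For small $\tau>0$ this is a system of crumbs. Since the sites lie in $L$,
$$\mu_i(C_j)=\tau V_{ij}(w^*)+o(\tau)\qquad(\tau\to0).$$
So for small $\tau$ the matrix $\big(\mu_i(C_j)\big)$ is $k$-strong and $\mu_i(Z)<1$ for all $i$. The number of endpoints is the number of entries plus the number of sites, which is at most $\binom{r+1}2+2n$. Lemma~\ref{lem:complete} concludes the proof.
\end{proof}

\section{Strong $k$-proportionality and almost connected pieces}\label{sec:near}

The previous construction gives a crumb to every player. When $k$ is close to $n$ and the densities are positive, most of these crumbs can be avoided.

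\begin{Thm}\label{thm:near}
If the measures are $k$-admissible and their densities are positive almost everywhere, then the cake has a strong $k$-proportional division with at most
$$n-1+4r(r+1)$$
cuts. For the pie, one more cut suffices.
\end{Thm}

By Theorem~\ref{thm:lower}, the term $4r(r+1)$ is optimal up to a constant factor. One cut turns a pie into a cake, so we take $X=[0,1]$.

This time we attach the crumbs to the pieces before knowing who will receive them. We first show that a strong division exists as soon as, for every position of the $n-1$ main cuts, enough players have fewer than $k$ favourite pieces. We then choose crumbs for which this holds, apart from one easy case.

In this section the players are \emph{hungry}: they give a positive value to every interval of positive length. Fix a system of crumbs such that
\begin{equation}\label{eq:small}
\mu_i(Z)<\eta:=\frac1{3n}\qquad\text{for all }i.
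\end{equation}
For $t\in[0,1]$, let $A(t)$ be the initial part of $X\setminus Z$ which carries the fraction $t$ of its measure for $\mu_1+\cdots+\mu_n$. The functions $F_i(t)=\mu_i(A(t))$ are Lipschitz and strictly increasing. They depend on the crumbs only through $Z$.

A point $x\in\Delta$ divides $X$ into the $n$ \emph{pieces} $C_j\cup\big(A(x_j)\setminus A(x_{j-1})\big)$. This takes at most $n-1$ cuts besides the endpoints of the crumbs. Player $i$ gives to piece $j$ the value
$$M_{ij}(x)=c_{ij}+F_i(x_j)-F_i(x_{j-1}),\qquad\text{where }c_{ij}=\mu_i(C_j).$$
Let $M_i^*(x)=\max_jM_{ij}(x)$. We have $M_i^*(x)\ge 1/n$.

\begin{Def}
The \emph{gap} $g_i(x)$ is the difference between the largest and the $k$-th largest of the numbers $M_{i1}(x),\ldots,M_{in}(x)$. Player $i$ is \emph{flat at $x$} if $g_i(x)=0$, that is, if he or she has at least $k$ favourite pieces.
\end{Def}

The gap is a Lipschitz function with values in $[0,1]$. Any $k$ pieces are together worth at most $kM_i^*(x)-g_i(x)$ to player $i$. Therefore all the slacks of player $i$ are positive if he or she receives a piece $j$ with
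\begin{equation}\label{eq:margin}
M_{ij}(x)>M_i^*(x)-\frac{g_i(x)}k.
\end{equation}

Let $\Phi\subset\Delta$ be the compact set of points at which some player is flat.

\begin{Lem}\label{lem:dim}
The image of a subset of $\Phi$ under a Lipschitz map into $\mathbb R^r$ has Lebesgue measure zero.
\end{Lem}

\begin{proof}
Fix a player $i$ and a set $K$ of $k$ pieces, and consider the points $x$ at which the $M_{ij}(x)$, $j\in K$, are equal. In the coordinates $y_j=F_i(x_j)$, $1\le j\le n-1$, this imposes $k-1$ independent affine equations. So $y$ lies in an affine space of dimension $n-k=r-1$.

Let $N\ge1$. On this space, the $(n-1)(N+1)$ affine functions $y_j-F_i(a/N)$, $0\le a\le N$, take $O(N^{r-1})$ sign patterns, by the usual bound on the number of faces of a hyperplane arrangement. The constant does not depend on $N$. As $F_i$ is strictly increasing, two points $x,x'$ with the same pattern satisfy $|x_j-x_j'|\le1/N$ for all $j$.

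Taking the union over $i$ and $K$, we cover $\Phi$ by $O(N^{r-1})$ sets of diameter $O(1/N)$. The image therefore has outer measure $O(1/N)$ for every $N$.
\end{proof}

\begin{Prop}\label{prop:flat}
Suppose that the players are hungry, that \eqref{eq:small} holds, and that at every $x\in\Delta$ at least $2r-1$ players are not flat. Then for some $x\in\Delta$ the pieces can be assigned so as to give a strong $k$-proportional division.
\end{Prop}

With $Z=\emptyset$, this is a sufficient condition for a connected strong $k$-proportional division. If moreover $k=n$, it says that no division into $n$ intervals is exact. This is the condition of \cite[Theorem 3.2]{JJSY}.

\begin{proof}
We modify the values twice and then apply Theorem~\ref{thm:SW}.\\

\emph{Step 1: we break the ties of players who are not flat.} For $e\in(0,\eta)^{n\times n}$ set
$$u_{ij}(x)=M_{ij}(x)+e_{ij}\,g_i(x).$$
Call player $i$ \emph{undecided at $x$} if $g_i(x)>0$ and $j\mapsto u_{ij}(x)$ has several maximizers. We claim that, for almost every $e$, at most $r-1$ players are undecided at each point of $\Phi$.

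Indeed, suppose that distinct players $i_1,\ldots,i_r$ are undecided at $x\in\Phi$, and let $j_s\ne j_s'$ be two maximizers for $i_s$. Then
$$\big(e_{i_sj_s}-e_{i_sj_s'}\big)_{s\le r}=\left(\frac{M_{i_sj_s'}(x)-M_{i_sj_s}(x)}{g_{i_s}(x)}\right)_{s\le r}.$$
For each integer $N\geq1$, the right side is Lipschitz on the part of $\Phi$ where all the $g_{i_s}$ are at least $1/N$. By Lemma~\ref{lem:dim}, its values form a null set of $\mathbb R^r$. The left side is a surjective linear function of $e$, and there are finitely many choices of indices. The claim follows, and we fix such an $e$.\\

\emph{Step 2: we add a bonus to the pieces whose owner is already determined.} Set
$$h_{ij}=\min\Big\{g_i,\ u_{ij}-\max_{j'\ne j}u_{ij'}\Big\},\qquad h_i=\max_jh_{ij}.$$
Thus $h_i(x)>0$ exactly when player $i$ is neither flat nor undecided at $x$. At each point of $\Phi$, this holds for at least $(2r-1)-(r-1)=r$ players. The $r$-th largest of the $h_i$ is continuous and $\Phi$ is compact. So there is $\gamma\in(0,\eta)$ such that
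\begin{equation}\label{eq:firm}
\text{for every $x\in\Phi$, at least $r$ players satisfy $h_i(x)>\gamma$.}
\end{equation}
Define the continuous functions
$$b_j=\min\Big\{\gamma,\ \max\big(0,\max_ih_{ij}-\gamma\big)\Big\},\qquad U_{ij}=u_{ij}+b_j.$$
If $x_{j-1}=x_j$, then $U_{ij}(x)<3\eta=1/n\le\max_{j'}U_{ij'}(x)$. Hence Theorem~\ref{thm:SW} applies. From now on, $x$ and $\sigma$ are the point and the permutation that it provides, and all functions are evaluated at $x$.

If $h_{ij}>\gamma$, then $U_{ij}\ge u_{ij}>u_{ij'}+\gamma\ge U_{ij'}$ for every $j'\ne j$, so $\sigma(i)=j$. It follows that
$$b_{\sigma(i)}>0\iff h_i>\gamma.$$
Consequently, a player with $h_i\le\gamma$ satisfies
\begin{equation}\label{eq:bonus}
u_{i\sigma(i)}\ge u_{ij}+b_j\qquad\text{for all }j.
\end{equation}
Whether $h_i>\gamma$ or not, $\sigma(i)$ therefore maximizes $j\mapsto u_{ij}$.\\

\emph{Step 3: nobody is flat at $x$.} Suppose that player $i$ is flat. Then $x\in\Phi$, $h_i\le0$, and $u_{ij}=M_{ij}$ for all $j$. By \eqref{eq:firm}, at least $r$ pieces have a positive bonus. By \eqref{eq:bonus}, none of them is a favourite piece of player $i$. So this player has at most $n-r=k-1$ favourite pieces, a contradiction.

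Thus $g_i>0$ for all $i$. As $\sigma(i)$ maximizes $j\mapsto u_{ij}$, we get
$$M_{i\sigma(i)}\ge M_i^*-\eta g_i>M_i^*-g_i/k.$$
This is \eqref{eq:margin}, so the division is strong $k$-proportional.
\end{proof}

We now choose the crumbs so that two players with different opinions of them are never flat at the same point.

\begin{Lem}\label{lem:crumbs}
Suppose that the densities are positive almost everywhere and that $n\ge2r+1$. There are a system of crumbs satisfying \eqref{eq:small}, with at most $4r(r+1)$ endpoints, and a partition of the players into classes, such that:
\begin{enumerate}
\item either there are at least $2r$ classes, or in each class all players have the same measure;
\item at every $x\in\Delta$, all flat players belong to one class.
\end{enumerate}
\end{Lem}

\begin{proof}
\emph{The classes.} Let $z_1,\ldots,z_t$ be points of $L$ at which all densities are positive. Put $i$ and $i'$ in the same class when the vectors $(f_i(z_s))_{s\le t}$ and $(f_{i'}(z_s))_{s\le t}$ are proportional. We start with one point and one class. If a class contains two players with different measures, then the ratio of their densities is not almost everywhere constant, and one more point separates them. We add points in this way until (1) holds. Each new point increases the number of classes, so we stop with $t\le2r$.\\

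\emph{The crumbs.} Let $p=2r+1$. Choose $\theta>0$ so that every non-zero $2\times2$ minor of the matrix $(f_i(z_s))$ stays non-zero when its entries are changed by at most $\theta$. Let $Z$ be the union of the intervals $Z_s=[z_s,z_s+\varepsilon]$, and split each $Z_s$ into $p-1$ equal parts. Let $E_{sj}$ be the set of points $y\in L$ in the interior of the $j$-th part such that $|f_i(y)-f_i(z_s)|\le\theta$ for all $i$.

We fix $\varepsilon$ so small that the $Z_s$ are disjoint subsets of $X$, that \eqref{eq:small} holds, and that every $E_{sj}$ has positive measure. The last condition can be met because $z_s$ is a Lebesgue point. The set $Z$ and the functions $F_i$ are now fixed.

Choose points $y_{sj}\in E_{sj}$ independently and uniformly at random. The points $y_{s1}<\cdots<y_{s,p-1}$ cut $Z_s$ into $p$ intervals. For $j\le p$, let $C_j$ be the union over $s$ of the $j$-th intervals. For $j>p$, let $C_j=\emptyset$. The number of endpoints is $t(p+1)\le4r(r+1)$.\\

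\emph{Their values have a density.} Fix two players $i,i'$ in different classes. For $1\le j<p$ set
$$S_j=\sum_{a\le j}(c_{ia},c_{i'a})=\sum_{s\le t}\big(\mu_i([z_s,y_{sj}]),\ \mu_{i'}([z_s,y_{sj}])\big)\in\mathbb R^2.$$
Choose $s,s'$ for which the minor with rows $i,i'$ and columns $s,s'$ is not zero. Regard $S_j$ as a function of $(y_{sj},y_{s'j})$, the other variables being fixed. By the choice of $\theta$, it has an invertible derivative at every point of $E_{sj}\times E_{s'j}$. This product is thus a countable union of sets on each of which $S_j$ is injective with a Lipschitz inverse. So the preimage of a null set is null, and the law of $S_j$ is absolutely continuous. The $S_j$ are independent, so the law of $(S_1,\ldots,S_{p-1})$ is absolutely continuous too.\\

\emph{Proof of (2).} Suppose that $i$ and $i'$ are both flat at some $x$. Each of them has at most $r-1$ pieces which are not favourite. So there are sets $K,K'\subset\{1,\ldots,p\}$ of size $p-(r-1)=r+2$ such that $M_{ij}(x)$ is constant for $j\in K$ and $M_{i'j}(x)$ is constant for $j\in K'$. Let $a=\min K$, $a'=\min K'$ and
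$$D=\Big((c_{ij}-c_{ia})_{j\in K\setminus\{a\}},\ (c_{i'j}-c_{i'a'})_{j\in K'\setminus\{a'\}}\Big)\in\mathbb R^{2r+2}.$$
These equalities express $D$ as a Lipschitz function of $(x_1,\ldots,x_p)$ which involves only $F_i$ and $F_{i'}$. Since $p<2r+2$, the vector $D$ lies in a null set that does not depend on the random points.

On the other hand, for fixed $K$ and $K'$, the vector $D$ is a surjective affine function of $(S_1,\ldots,S_{p-1})\in\mathbb R^{2(p-1)}$. Indeed, the partial sums parametrize all pairs of real vectors $(c_{ij})_{j\le p}$, $(c_{i'j})_{j\le p}$ with sums $\mu_i(Z)$, $\mu_{i'}(Z)$, and fixing the sum of a vector does not restrict the differences of its coordinates. Hence $D$ lies in that null set with probability zero. There are finitely many choices of $i,i',K,K'$, so (2) holds almost surely.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:near}]
If $n\le2r$, then $\binom{r+1}2+2n\le4r(r+1)$, and Theorem~\ref{thm:upper} gives the result. Otherwise we take the crumbs of Lemma~\ref{lem:crumbs}. Every $x\in\Delta$ then gives a division with at most $n-1+4r(r+1)$ cuts.

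If there are at least $2r$ classes, then at every $x$ at least $2r-1$ players are not flat, and Proposition~\ref{prop:flat} applies.

In the remaining case, players who are flat at the same point have the same measure. By \eqref{eq:small} we can apply Theorem~\ref{thm:SW} to $U_{ij}=M_{ij}$. We obtain $x$ and $\sigma$ such that every player receives a favourite piece. In particular $x_{j-1}<x_j$ for all $j$. The players who are not flat satisfy \eqref{eq:margin}, so we are done if nobody is flat.

Otherwise, let $\mu_i$ be the common measure of the flat players and let $P$ be the set of their pieces. By admissibility, $1\le|P|\le k-1$. Change the increments $F_i(x_j)-F_i(x_{j-1})$ by adding $\tau/|P|$ when $j\in P$ and subtracting $\tau/(n-|P|)$ when $j\notin P$. Their sum is unchanged, and they stay positive for small $\tau>0$. As $F_i$ is continuous and strictly increasing, this defines a point $x'\in\Delta$ which tends to $x$ when $\tau\to0$.

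We keep the assignment $\sigma$. At $x'$, the favourite pieces for $\mu_i$ are exactly those of $P$. Since $|P|<k$, their owners now satisfy \eqref{eq:margin}. For small $\tau$, the other players still satisfy it by continuity.
\end{proof}

\section{Conclusion}

With weak inequalities, all levels of the scale need the same number of cuts. With strict inequalities, the worst case over $k$-admissible measures is $\frac12(n-k)^2+\Theta(n)$.

The impossibility results of \cite{Cheze} appear at the first step of the scale, $k=n-1$, and Ch\`eze asks whether some difficulties appear only later. The number of cuts is one of them. For positive densities, any fixed number of steps away from proportionality costs a bounded number of additional cuts. The total is $n+o(n)$ exactly when $n-k=o(\sqrt n)$, and it stays linear exactly when $n-k=O(\sqrt n)$.

Two questions remain. We have not determined the linear term, even for $k=2$, where the worst case lies between $\binom n2$ and $\binom n2+3n-1$. We also do not know whether $n+O(r^2)$ cuts suffice when the densities may vanish. Theorem~\ref{thm:upper} gives this bound when $r\ge\sqrt n$. For smaller $r$, our proof uses positivity in Lemmas~\ref{lem:dim} and~\ref{lem:crumbs} and in its last step.

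\begin{thebibliography}{99}

\bibitem{ADG} A.~Alkan, G.~Demange and D.~Gale. Fair allocation of indivisible goods and criteria of justice. \emph{Econometrica}, 59:1023--1039, 1991.

\bibitem{Alon} N.~Alon. Splitting necklaces. \emph{Adv. Math.}, 63:247--253, 1987.

\bibitem{Barbanel96} J.~Barbanel. Super envy-free cake division and independence of measures. \emph{J. Math. Anal. Appl.}, 197:54--60, 1996.

\bibitem{Barbanel} J.~Barbanel. \emph{The Geometry of Efficient Fair Division}. Cambridge University Press, 2005.

\bibitem{BT} S.~Brams and A.~Taylor. An envy-free cake division protocol. \emph{Amer. Math. Monthly}, 102:9--18, 1995.

\bibitem{Cheze} G.~Ch\`eze. Between proportionnality and envy-freeness: $k$-proportionality. arXiv:2509.12903, 2025.

\bibitem{CNS} L.~Crew, B.~Narayanan and S.~Spirkl. Disproportionate division. \emph{Bull. London Math. Soc.}, 52:885--890, 2020.

\bibitem{DS} L.~Dubins and E.~Spanier. How to cut a cake fairly. \emph{Amer. Math. Monthly}, 68:1--17, 1961.

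\bibitem{JJSY} Z.~Jank\'o, A.~Jo\'o, E.~Segal-Halevi and S.~M.~Yuen. On connected strongly-proportional cake-cutting. arXiv:2312.15326, 2024.

\bibitem{KRS} Y.~Kawase, B.~Roy and M.~A.~Sanpui. Exact cut complexity of equal-length proportional cake cutting. arXiv:2610.19733, 2026.

\bibitem{Ostrand} P.~Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71:619--622, 1965.

\bibitem{SH} E.~Segal-Halevi. Cake-cutting with different entitlements: how many cuts are needed? \emph{J. Math. Anal. Appl.}, 480:123382, 2019.

\bibitem{Stromquist} W.~Stromquist. How to cut a cake fairly. \emph{Amer. Math. Monthly}, 87:640--644, 1980.

\bibitem{Su} F.~E.~Su. Rental harmony: Sperner's lemma in fair division. \emph{Amer. Math. Monthly}, 106:930--942, 1999.

\bibitem{Woodall} D.~Woodall. Dividing a cake fairly. \emph{J. Math. Anal. Appl.}, 78:233--247, 1980.

\bibitem{Woodall86} D.~Woodall. A note on the cake-division problem. \emph{J. Combin. Theory Ser. A}, 42:300--301, 1986.

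\end{thebibliography}

\end{document}
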